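# The maximum number of vertices of a proper primoid

Claude

*Autonomous unpublished manuscript*

Todd's proper semi-primoids are the abstract pivoting systems in which every pivot exists and is unique. They are also the $n$-uniform hypergraphs in which every $n+1$ points span zero or two edges, whose maximum size was asked for by Frankl and Füredi. We show that on $k>n$ points this maximum is $\frac1n\binom kn$ up to absolute constant factors. For $k\ge 2n$ the same order is attained by a connected system, that is, by a proper primoid.

## 1. Introduction

Todd [10] described complementary pivoting in terms of two dual kinds of set system, primoids and duoids. The feasible bases of a bounded non-degenerate linear system with $n$ equations and $k$ non-negative variables form a primoid. This primoid is *proper*: any variable can be pivoted in, and exactly one leaves. In discussing running times, Todd uses the two classical yardsticks, diameter and number of vertices, and he gives bounds for the first. For polytopes the second is governed by McMullen's upper bound theorem [7]. When $k\ge2n$, only an exponentially small fraction of the $\binom kn$ bases can be feasible. We ask how much of this restriction follows from the pivoting axioms alone.

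The same question arose in extremal set theory. Frankl and Füredi [2] classified the 3-uniform hypergraphs in which every four points span zero or two edges, and asked for the maximum size when $n\ge4$. For large $k$ their geometric example contains a fraction $2^{1-n}$ of all $n$-sets. Gunderson and Semeraro [5] proved the upper bound $1/n+o(1)$ as $k\to\infty$. Their constructions, and one of Baber described in [5], attain it for $n=4$.

More is known when "zero or two" is weakened to "at most two", so that pivots are unique but need not exist. Sidorenko [9] obtained the fraction $n^{-2}$, and this was improved by Clemen [1] and by Yang and Zhu [11]. Pikhurko, Yang and Zhu [8] then showed that the order is $1/n$. The weaker condition survives the deletion of edges, so troublesome sets can be discarded. Under the exact condition each edge forces $k-n$ others, and those results do not apply.

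We prove that the order is $1/n$ under the exact condition too. This answers the question of Frankl and Füredi up to a constant factor, for all $n$ and $k$. The proof does not use [8].

In Section 2 we give the definitions and state the theorem. In Section 3 we give examples, three of which are used in the proof.

In Section 4 we place the ground set on a line and divide crowded unit intervals into cells with boundedly many points. In Section 5 we construct a check symbol, with only $O(n)$ values, which detects whether an exchange of crowded points has changed these cells. In Section 6 we choose the vertices so that every pivot can be made, and prove the lower bound.

In Section 7 we make the system connected. This matters for pivoting, since an algorithm never leaves the component in which it starts. Finally, in Section 8 we record an elementary bound on the expected number of pivots under random labelling, which does not depend on the number of vertices.

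## 2. Notation and definitions

We follow the terminology of [10]. Let $S$ be a set of $k$ elements, called *facets*. The members of a family $\pi$ of $n$-subsets of $S$ are its *vertices*, and $|\pi|/\binom kn$ is its *density*. We write $P+x$ and $P-x$ for adjoining and removing one element.

**Definition 2.1.** $\pi$ is a *semi-primoid* of order $n$ if each $(n+1)$-subset of $S$ contains an even number of vertices. It is *proper* if this number is always 0 or 2. A *primoid* is a minimal non-empty semi-primoid.

Two vertices are *adjacent* if they share $n-1$ facets. A semi-primoid contained in a proper semi-primoid is closed under adjacency. Hence the proper primoids are exactly the connected components of proper semi-primoids.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For all $k>n\ge1$, the largest density of a proper semi-primoid of order $n$ on $k$ facets lies between $c/n$ and $2/(n+1)$.*

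*(b) For $k\ge2n$, the same holds for proper primoids.*

The upper bound is immediate: counting vertices inside $(n+1)$-sets gives $(k-n)|\pi|\le2\binom k{n+1}$. The lower bounds are proved in Sections 6 and 7. Our constant $c$ is extremely small, and we do not try to improve it.

Taking complements of vertices turns (semi-)primoids into (semi-)*duoids*. Proper duoids are the closed, strongly connected pseudomanifolds. Thus (b) has the following form.

**Corollary 2.3.** *For $2\le d<k\le2d$, the maximum number of $(d-1)$-simplices in a closed, strongly connected $(d-1)$-dimensional pseudomanifold on at most $k$ points is $\frac1{k-d}\binom kd$, up to absolute constant factors.*

## 3. Examples

**Example 3.1 (polytopes).** By [7], a polytope of dimension $k-n$ with at most $k$ facets has at most $2\binom{\lfloor (k+n)/2\rfloor}{n}$ vertices. For $k\ge2n$, a primoid of feasible bases therefore has density at most $2(3/4)^n$.

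**Example 3.2 (blow-ups).** Let $\pi$ be a proper semi-primoid on $S$, and let $\psi:S'\to S$ be onto. The *blow-up* consists of the $n$-subsets of $S'$ whose images are vertices of $\pi$.

It is a proper semi-primoid. An $(n+1)$-set with $n+1$ distinct images behaves as in $\pi$. One with $n$ distinct images contains two vertices or none, and one with fewer contains none. If $\pi$ is connected, so is the blow-up.

Suppose $|S'|\ge|S|\ge n^2$, and choose $\psi$ uniformly among maps whose fibres differ in size by at most one. A given $n$-set is mapped injectively with probability at least $1-\binom n2/|S|\ge\frac12$, and its image is then uniform. So some blow-up has at least half the density of $\pi$.

**Example 3.3 (a quadratic rule).** Let $p$ be an odd prime and $\beta\in\mathbb Z_p$. For $Z\subseteq\mathbb Z_p$ put
$$\sigma(Z)=\beta+\sum_{i\in Z}i,\qquad \tau(Z)=\sum_{i\in Z}i^2-\sigma(Z)^2 .$$
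For $t\in Z$ we have $\tau(Z-t)=\sum_{i\in Z}i^2-t^2-(\sigma(Z)-t)^2$. Hence, for distinct $t,t'\in Z$,
$$\tau(Z-t)=\tau(Z-t')\iff\sigma(Z-t)=t'\iff\sigma(Z-t')=t. \tag{3.1}$$
It follows that the $n$-sets with $\sigma(Z)\in Z$ and $\tau(Z)=\theta$ form a proper semi-primoid. Its density, averaged over $\beta$ and $\theta$, is $n/p^2$. This use of power sums comes from the codes of Graham and Sloane [4].

**Example 3.4 (a cup product).** Let $S$ be linearly ordered, and let $f_1,\dots,f_{j-1}:S\to\mathbb Z_2$ be arbitrary. The sets $\{y_1<\dots<y_j\}$ with
$$f_s(y_s)+f_s(y_{s+1})=1\qquad(1\le s<j)$$
form a proper semi-primoid of order $j$.

To see this, take $x_1<\dots<x_{j+1}$. Put $E_0=E_{j+1}=0$ and
$$E_i=\prod_{s<i}\big(f_s(x_s)+f_s(x_{s+1})\big)\prod_{s\ge i}\big(f_s(x_{s+1})+f_s(x_{s+2})\big)\qquad(1\le i\le j).$$
Deleting $x_i$ gives a vertex exactly when $E_{i-1}+E_i=1$. The first product equals 1 on an initial segment of indices $i$, and the second on a final segment. So $\{i:E_i=1\}$ is an interval, and the number of vertices is 0 or 2.

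Blowing up Example 3.3 with $p$ near $n^2$ gives density of order $n^{-3}$. To reach $1/n$ we need $p=O(n)$, and then many fibres contain several points of a typical $n$-set. We shall use Example 3.3 for pivots into empty fibres and Example 3.4 for the others. The second example loses a factor exponential in $j$, so crowded fibres must first be subdivided.

## 4. The dissection of a bucket

In Sections 4–6 the facets are real numbers in $[0,n)$. The intervals $[i,i+1)$, with $i$ an integer, are *buckets*. A point of a set is *isolated* if no other point of the set lies in its bucket.

A *dyadic interval of depth* $d\ge0$ has the form $[a2^{-d},(a+1)2^{-d})$ with $a$ an integer. The *span* of two distinct points of a bucket is the smallest dyadic interval containing both. Points $y<y'$ *straddle* a dyadic interval with midpoint $z$ if $y<z\le y'$. Two points straddle their own span. Since dyadic intervals are nested or disjoint,

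(4.1) *a dyadic interval which contains two points straddling $N$ contains $N$.*

Fix $g=2000$ and a sufficiently large integer $q_0$. Put $q_{\ell+1}=\lfloor q_\ell^{5/4}\rfloor$, and let $w_\ell$ be the largest integer $w$ with $w^{5w/g}\le q_\ell$. The $w_\ell$ are non-decreasing, and all are as large as we wish.

**Definition 4.1.** Let $Y$ be a finite subset of a bucket, with $|Y|\ge2$. Begin with $K$ equal to the bucket.

If $|Y\cap K|\le6g$, then $K$ is a *cell*. Otherwise, the *splitter* of $K$ is the span of the $g$th smallest and $g$th largest points of $Y\cap K$. Divide $K$ at the midpoint of its splitter into two half-open intervals, and treat each in the same way.

The result is the *dissection* of $Y$. A cell produced by a division is a *left* or *right* cell according to its side in that division.

If a cell contains the points $y_1<\dots<y_j$, its *slot of index* $s$ is the pair $(y_s,y_{s+1})$. If $j\ge4g$, the slot of index $2g$ is a *probe*. When $|Y|\le1$ there are no cells, splitters or slots.

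Both parts of a divided interval contain at least $g$ points. Each splitter contains at least $4g+3$ points, including the two consecutive points that straddle it. The splitter of either part of $K$ lies in the corresponding half of the splitter of $K$. In particular, the set of splitters determines the dissection.

**Definition 4.2.** $Y$ is *$\ell$-heavy* if $|Y|>w_\ell$ or some splitter has depth at least $w_\ell^2$. It is *$\ell$-warm* if $|Y|\ge w_\ell$, or some splitter or the span of some probe has depth at least $w_\ell^2$.

The *$\ell$-hull* of a probe is the smallest dyadic interval of depth at most $w_\ell^2$ containing it.

The *$\ell$-description* of $Y$ consists of its dissection with the splitters, the number of points in each cell, and the $\ell$-hulls of the probes.

The *$\ell$-colour* of $Y$ is a list with one entry for each cell, from left to right. The entry gives the number of points in the cell, the depth of the $\ell$-hull of its probe (if any), and the depth of the splitter whose midpoint is its right end (if any).

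Empty and one-point buckets have the same, empty, description and colour. Neither is heavy or warm.

**Lemma 4.3.**

*(a) The sets that are not $\ell$-heavy have at most $q_\ell$ different $\ell$-colours.*

*(b) A Poisson process of rate one in a bucket is $\ell$-warm with probability at most $q_\ell^{-100}$.*

*(c) If $Y'$ is $\ell$-heavy, then $Y'$ is $\ell$-warm, and so is every set $Y$ obtained from it by adding or removing one point.*

*(d) If $|Y|=|Y'|=|Y\cup Y'|-1$ and the two sets have the same $\ell$-colour, they have the same $\ell$-description.*

**Proof.** Write $w=w_\ell$.

(a) There are at most $w/g$ cells. So the number of lists is at most $(6g(w^2+2)^2+1)^{w/g}\le w^{5w/g}\le q_\ell$.

(b) A warm set has at least $w$ points, or has two points in one dyadic interval of depth $w^2$. The probability is at most $1/w!+2^{-w^2}\le w^{-w/2}$. By the maximality of $w$ we have $q_\ell\le w^{10w/g}$, which gives the bound.

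(c) The first assertion is clear, as is the second when $|Y'|>w$. Otherwise $Y'$ has a splitter $N$ of depth at least $w^2$, and $N$ contains at least $4g+2$ points of $Y$.

If $N$ meets two cells of $Y$, then by (4.1) it contains a splitter of $Y$. If not, it contains at least $4g+2$ consecutive points of a cell with at most $6g$ points. It then contains the probe of that cell. Either way $Y$ is warm.

(d) Let $Y\cup Y'=\{x_1<x_2<\cdots\}$. The $a$th and $(a+1)$th points of either set are two of $x_a,x_{a+1},x_{a+2}$. So these two pairs share a point.

Since the cell sizes agree, corresponding splitters contain such pairs with the same $a$, and so do corresponding hulls. Corresponding intervals therefore meet. They have equal depths, so they coincide. ∎

By (a), we may identify the $\ell$-colours of sets that are not $\ell$-heavy with distinct elements of $\mathbb Z_{q_\ell}$.

## 5. Blocks and the check symbol

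A typical $n$-set has some very complicated buckets, so no bounded list of colours will do. We make room for rare colours by grouping the buckets at increasing scales. The pattern of repairing isolated faults at each scale is familiar from work such as that of Gács [3].

A *block of level* 0 is a bucket. A block of level $\ell\ge1$ consists of $(q_\ell-1)^5$ consecutive blocks of level $\ell-1$, its *children*. Let $\mu_\ell$ be its number of buckets. Since $q_{\ell-1}\le q_\ell^{5/6}$, we have $\mu_\ell\le q_\ell^{30}$.

Choose $L$ with $\mu_L\le n<\mu_{L+1}$. Cover $[0,n)$ by $T=\lceil n/\mu_L\rceil$ blocks of level $L$, adding empty buckets at the end if needed.

**Definition 5.1.** For a finite set $P$, a block of level $\ell$ is

- *bad* if it has an $\ell$-heavy bucket, or has a bad child and a different critical child;
- *critical* if it has an $\ell$-warm bucket, or a bad child, or two critical children.

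A block that is not bad is *good*. The set $P$ is *good* if all $T$ blocks of level $L$ are good.

**Lemma 5.2.**

*(a) A block which is bad for $P$ is critical for $P$, and for every set obtained from $P$ by adding or removing one point.*

*(b) A set of $n$ independent uniform points of $[0,n)$ is good with probability at least $0.99$.*

**Proof.** (a) We use induction on the level. A heavy bucket is covered by Lemma 4.3(c). Otherwise there are a bad child and a different critical child. If the bad child is unchanged, the block is critical. If it is changed, it is critical by induction, and the block has two critical children.

(b) First take a Poisson process of rate one on $[0,n)$. We claim that a block of level $\ell$ is bad with probability at most $q_\ell^{-60}$, and critical with probability at most $q_\ell^{-30}$. For $\ell=0$ this follows from Lemma 4.3(b).

For $\ell\ge1$ put $q=q_\ell$, so that $q_{\ell-1}\ge q^{4/5}$. The children are independent. Each is bad with probability at most $q^{-48}$ and critical with probability at most $q^{-24}$. The two probabilities for the block are therefore at most
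$$q^{-70}+q^{10-72}\le q^{-60}\qquad\text{and}\qquad q^{-70}+q^{5-48}+q^{10-48}\le q^{-30}.$$

Now put $q=q_{L+1}$. Then $T\le q^5$, so the process fails to be good with probability at most $q^{-43}$. It has exactly $n$ points with probability at least $1/(e\sqrt n)\ge q^{-15}/e$. Conditioning on this event gives the result. ∎

**Definition 5.3.** Let $P$ be good. The *grade* of a bucket is the largest $\ell\ge1$ such that the block of level $\ell-1$ containing it is bad. It is 0 if there is no such $\ell$. The *signature* of $P$ records, for each bucket, its grade $\ell$ and its $\ell$-description.

We use the same terms within a single good block. The signature records a probe only to the precision of its grade. The next lemma shows that a probe may be spread out within that precision.

**Lemma 5.4.** *Let $P$ be good, and let $P'$ have the same dissections, splitters and cell sizes. Suppose that the span of each probe of $P'$ contains the span of the corresponding probe of $P$, and lies in the hull recorded in the signature of $P$. Then $P'$ is good and has the same signature.*

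**Proof.** At every level the heavy buckets are the same, and a bucket which is warm for $P'$ is warm for $P$. By induction, a block which is bad or critical for $P'$ has the same property for $P$. So $P'$ is good and no grade increases.

Consider a bucket of grade $\ell$ for $P$. By hypothesis its $\ell$-hulls are the same for both sets. Its $\ell$-description is therefore unchanged, and this determines whether it is $j$-warm for each $j\le\ell$. It follows that every maximal bad block for $P$ is still bad for $P'$. So no grade decreases, and the signatures agree. ∎

We now define the check symbol. The *mass* of a bucket containing the set $Y$ is $m(Y)=\max(|Y|-1,0)$, and masses are added over buckets. Put
$$A_0=\mathbb Z_{q_0},\qquad A_\ell=A_{\ell-1}\times\mathbb Z_{q_\ell}^5 .$$
Give the children of a block of level $\ell$ distinct *addresses* $a=(a_1,\dots,a_5)\in\mathbb Z_{q_\ell}^5$, with all coordinates non-zero. Also give the buckets of each block of level $\ell$ distinct labels in $A_\ell$, which is possible since $|A_\ell|\ge\mu_\ell$. Let $h^\circ_\ell$ be the sum of these labels, each multiplied by the mass of its bucket.

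For a good block of level $\ell$ we define $h_\ell\in A_\ell$ as follows. Let $h_0$ be the 0-colour. For $\ell\ge1$, let $P_a$ be the part of $P$ in the child with address $a$, and put $h_\ell(P)=\sum_a\phi_a(P_a)$, where
$$\phi_a(P_a)=\begin{cases}\big(h_{\ell-1}(P_a),\ m(P_a)\,a\big)&\text{if the child is good,}\\[2pt] \big(h^\circ_{\ell-1}(P_a),\ m(P_a)\,a+c_a(P_a)\big)&\text{if it is bad.}\end{cases}$$
The correction is
$$c_a(P_a)=\begin{cases}(-a_1,\ a_2,\ 0,\ 0,\ \chi)&\text{if } m(P_a)\text{ is even,}\\ (0,\ 0,\ -a_3,\ a_4,\ \chi)&\text{if } m(P_a)\text{ is odd,}\end{cases}$$
where $\chi$ is the sum of the $\ell$-colours of the buckets of the child. These colours are available because a good block of level $\ell$ has no $\ell$-heavy bucket. Note that a correction is never zero.

Finally, let a good set $P$ have parts $P_1,\dots,P_T$ in the blocks of level $L$. Its *check symbol* is
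$$h(P)=\Big(\sum_t h_L(P_t),\ \sum_t t\,m(P_t)\Big)\in A_L\times\mathbb Z_T .$$
The number of possible values is at most
$$q_0\,\mu_LT\prod_{\ell\ge1}(1-1/q_\ell)^{-5}\le4q_0n. \tag{5.1}$$
The convergence of this product is the reason that all the levels together cost only a constant factor.

The grades identify the maximal bad blocks, and the descriptions give the masses and the colours used. Thus *the signature determines the check symbol*. The following is a local converse.

**Lemma 5.5.** *Let $x,x'$ be distinct non-isolated points of a set $V$. Suppose $P=V-x$ and $P'=V-x'$ are good and $h(P)=h(P')$. Then $x$ and $x'$ lie in one bucket, and $P$ and $P'$ have the same signature.*

**Proof.** Removing either point lowers the mass of its bucket by one. The last coordinate of $h$ therefore shows that $x$ and $x'$ lie in one block of level $L$, and that $h_L$ agrees on this block. We prove the assertion for a good block of level $\ell$ and the function $h_\ell$ by induction. For $\ell=0$ it is Lemma 4.3(d).

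Suppose first that $x$ and $x'$ lie in different children, with addresses $a$ and $b$. Equality of $h_\ell$ says that
$$\phi_a(V_a)-\phi_a(V_a-x)=\phi_b(V_b)-\phi_b(V_b-x'). \tag{5.2}$$
We examine the components in $\mathbb Z_{q_\ell}^5$.

If $V_a$ and $V_a-x$ are both good, the left side gives $a$. Otherwise it gives a vector with a zero coordinate. Indeed, the two masses have opposite parities, so their corrections use disjoint pairs among the first four coordinates. If $V_a$ is bad, the first or third coordinate vanishes. If $V_a-x$ is bad, the second or fourth vanishes. The same remarks apply to the right side.

Since $a\ne b$ and addresses have no zero coordinate, (5.2) requires a bad set on each side. By Lemma 5.2(a), all four sets in (5.2) are then critical. But $P$ has the parts $V_a-x$ and $V_b$, while $P'$ has the parts $V_a$ and $V_b-x'$. One of them has a bad child and a different critical child, a contradiction.

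So $x$ and $x'$ lie in one child $a$, and $\phi_a(P_a)=\phi_a(P'_a)$. The masses are equal and corrections are non-zero. Hence this child is good for both sets or bad for both. In the first case we apply induction.

In the second case all its buckets have grade $\ell$. Equality of $h^\circ_{\ell-1}$ puts $x$ and $x'$ in one bucket. Equality of $\chi$ shows that this bucket has the same $\ell$-colour in both sets. Lemma 4.3(d) completes the proof. ∎

## 6. The construction and the existence theorem

Lemma 5.5 will keep pivots unique. To make them exist, we must show that conditions like those of Example 3.4 can enforce an entire signature.

To each slot $(y,y')$ of a good set we assign a half-line, its *test*:

1. For the slot of index $g-1$ in a left cell, and for the slot immediately before a probe, the test is $(-\infty,y')$.
2. For a probe, the test is $(-\infty,z)$, where $z$ is the midpoint of its span.
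3. For every other slot, the test is $(-\infty,y]$.

A pair $u<u'$ *passes* a test if the half-line contains $u$ but not $u'$. Each slot passes its own test. Passing a test of the first kind forces $u'\ge y'$, and passing one of the third kind forces $u\le y$.

A set *fits* a signature $\Sigma$ if it has the prescribed number of points in each cell of $\Sigma$, and at most one point in each bucket without cells. For such a set we form slots using the cells of $\Sigma$.

**Lemma 6.1.** *Let $P$ fit $\Sigma$. Suppose that for each $1\le s<6g$ there is a good set $R_s$ with signature $\Sigma$ such that every slot of $P$ of index $s$ passes the corresponding test of $R_s$. Then $P$ is good and has signature $\Sigma$.*

**Proof.** Let $K$ be a divided interval of $\Sigma$, with splitter $N$. The first cell in $K$ is a left cell. Its test of index $g-1$ shows that the $g$th smallest point of $P\cap K$ is at least that of $R_{g-1}\cap K$, which lies in $N$.

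The last cell in $K$ is a right cell, with $j$ points, say. Its test of index $s=j-g+1$ is of the third kind, since $s>2g$ if the cell has a probe. So the $g$th largest point of $P\cap K$ is at most that of $R_s\cap K$, which also lies in $N$.

Each part of $K$ contains at least $g$ points of $P$. The two points of $P$ just considered therefore straddle $N$ and lie in $N$, so their span is $N$. Proceeding down the dissection, we see that $P$ has the dissections and splitters of $\Sigma$.

Now consider a probe. The tests of indices $2g-1$ and $2g+1$ are of the first and third kinds. They confine both its points to the hull recorded in $\Sigma$. By the test of index $2g$ and (4.1), its span contains the span of the corresponding probe of $R_{2g}$.

All probes have index $2g$, so the one set $R_{2g}$ serves for all of them. Lemma 5.4, applied to $R_{2g}$ and $P$, gives the result. ∎

Let $S$ be a set of $k$ points of $[0,n)$. Choose a prime $p$ with $4q_0n\le p\le8q_0n$. By (5.1) we may regard the check symbols as distinct elements of $\mathbb Z_p$; any injection will do. Let $Z(P)\subseteq\mathbb Z_p$ be the set of indices $i$ of the buckets $[i,i+1)$ that meet $P$.

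Choose $\beta,\theta\in\mathbb Z_p$ and $\varepsilon\in\mathbb Z_2$, and define $\sigma,\tau$ as in Example 3.3. Choose also $\xi(R,s)\in\mathbb Z_2$ for each good $n$-set $R\subseteq S$ and each $1\le s<6g$. For a set $P$ fitting $\Sigma$, put
$$F_{\Sigma,s}(P)=\sum_R\xi(R,s)\prod\mathbf 1[\text{the slot of }P\text{ passes the test of }R]\pmod 2. \tag{6.1}$$
The sum is over the good $n$-sets $R\subseteq S$ with signature $\Sigma$. The product is over all slots of index $s$, in all cells, and an empty product is 1. Thus one equation will serve every cell at once.

**Definition 6.2.** Let $\pi$ consist of the good $n$-sets $P\subseteq S$ such that

(i) $|Z(P)|\equiv\varepsilon\pmod2$;

(ii) $\sigma(Z(P))$ is the index of a bucket containing exactly one point of $P$;

(iii) $\tau(Z(P))+h(P)=\theta$;

(iv) $F_{\Sigma,s}(P)=1$ for all $1\le s<6g$, where $\Sigma$ is the signature of $P$.

Isolated points have no effect on goodness, the signature, the check symbol or (6.1). In particular, moving an isolated point of a vertex to another facet in its bucket gives another vertex.

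**Lemma 6.3.** *For every choice of the parameters, $\pi$ is a proper semi-primoid.*

**Proof.** Let the $(n+1)$-set $V$ contain a vertex $P=V-x$, with signature $\Sigma$. We show that it contains exactly one other vertex $V-x'$. By (i), $x'$ must be isolated in $V$ if $x$ is, and non-isolated if $x$ is not.

*Case 1: $x$ is isolated.* Let $t$ be the index of its bucket. Deleting any isolated point of $V$ gives a good set with signature $\Sigma$ which satisfies (i) and (iv).

By (3.1), a second such set satisfies (iii) exactly when the deleted point lies in the bucket of index $t'=\sigma(Z(P))$. By (ii) there is exactly one point in that bucket, and $t'\ne t$. By (3.1) again, the resulting set has $\sigma$-value $t$, so it satisfies (ii). It is the unique second vertex.

*Case 2: $x$ is not isolated.* Any other vertex $V-x'$ has $Z(V-x')=Z(P)$, and hence the same check symbol by (iii). By Lemma 5.5, $x'$ lies in the bucket of $x$ and $V-x'$ has signature $\Sigma$.

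If that bucket contains just two points of $V$, there is one candidate for $x'$. The set $V-x'$ is then obtained from $P$ by moving an isolated point within its bucket, so it is a vertex.

Otherwise $x$ lies in a cell $K$ of $\Sigma$, and $x'$ must lie in $K$ because the cell sizes agree. Let $V\cap K=\{x_1<\dots<x_{j+1}\}$. Every set $V-x_i$ fits $\Sigma$, and we claim that
$$V-x_i\in\pi\iff F_{\Sigma,s}(V-x_i)=1\ \text{ for all } s. \tag{6.2}$$
The forward implication holds because such a vertex has signature $\Sigma$. Conversely, if all these sums equal 1, each has a non-zero term. By Lemma 6.1, $V-x_i$ is good with signature $\Sigma$. It has the same check symbol and the same bucket sizes as $P$, so it satisfies (i)–(iv).

For $s\ge j$, the cell $K$ has no slot of index $s$. Then $F_{\Sigma,s}(V-x_i)=F_{\Sigma,s}(P)=1$ for all $i$.

For $s<j$, only the factor belonging to $K$ in each term of (6.1) depends on $i$. If $(u,u')$ is the slot and $J$ the test, this factor is $\mathbf 1_J(u)+\mathbf 1_J(u')$ modulo 2. Hence
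$$F_{\Sigma,s}(V-x_i)=f_s(u)+f_s(u')$$
for a function $f_s$ independent of $i$. By (6.2) and Example 3.4, $V$ contains zero or two vertices. Since it contains $P$, it contains two. ∎

From Lemma 6.3 we obtain Theorem 2.2(a), in a slightly stronger form.

**Theorem 6.4.** *There is $c_1>0$ such that, for all $k\ge n\ge1$, some proper semi-primoid of order $n$ on $k$ facets has density at least $c_1/n$. If $k\ge3n/2$, it can be chosen so that every component has at least $2^{n/20}$ vertices.*

**Proof.** Choose the $k$ facets independently and uniformly in $[0,n)$. Then choose $\beta,\theta,\varepsilon$ and the $\xi(R,s)$ independently and uniformly.

Fix the facets and a good $n$-set $P$ with $i(P)$ isolated points. The coefficient of $\xi(P,s)$ in (6.1) is 1. So the $6g-1$ sums in (iv) are independent fair bits, and
$$\Pr(P\in\pi)=\frac12\cdot\frac{i(P)}p\cdot\frac1p\cdot2^{-(6g-1)}=\frac{i(P)}{2^{6g}p^2}.$$
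The expected value of $i(P)$ is $n(1-1/n)^{n-1}\ge n/e$. By Lemma 5.2(b), sets that are not good contribute at most $0.01n$ to it. Since $p\le8q_0n$, the expected density is at least a constant times $1/n$.

Now let $k\ge3n/2$. Let $i'(P)\le i(P)$ count the isolated points of $P$ whose bucket contains another facet. Its expectation is at least $ne^{-1}(1-e^{-1/2})>0.14n$. The good sets with $i'(P)\ge n/20$ therefore contribute at least $0.08n$ to it.

So the vertices with $i'(P)\ge n/20$ already have expected density at least a constant times $1/n$. By moving isolated points within their buckets, we see that each lies in a component with at least $2^{n/20}$ vertices. We discard all smaller components. ∎

## 7. Joining the components

We join components by narrow tubes along random routes. The *distance* between sets $R,R'$ of equal size is $|R\setminus R'|$.

**Lemma 7.1.** *Let $\pi$ be a non-empty proper semi-primoid of order $r$ and density $\rho$ on a set $S$ of $v>r$ facets. Put*
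$$M=\Big\lfloor\frac{\rho^2}{100v^6}\binom vr\Big\rfloor,$$
*and suppose $\pi$ has at most $M/100$ components. Adjoin six new facets $1,\dots,6$. Then some proper primoid of order $r+4$ contains $\{1,2,3,6\}\cup P$ for at least half of the vertices $P$ of $\pi$.*

**Proof.** *Step 1: the routes.* Choose $M$ routes independently. For each, choose two independent uniform vertices of $\pi$, and then a uniform shortest sequence of single exchanges between them. A route consists of at most $r+1\le v$ sets, which need not be vertices. Call it *spoiled* if its ends are within distance 2, or if it comes within distance 2 of another route.

If the ends were uniform among all $r$-sets, symmetry would show that a route contains a given set with probability at most $v/\binom vr$. For our routes this probability is at most $\rho^{-2}v/\binom vr$. At most $v^4$ sets lie within distance 2 of a given set. So a route is spoiled with probability at most $Mv^6\rho^{-2}/\binom vr\le0.01$. With probability at least $0.9$, at most $M/10$ routes are spoiled.

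Consider a division of the components into two groups, each containing at least a quarter of the vertices. A route joins the groups with probability at least $3/8$. By Hoeffding's inequality, the probability that at most $M/8$ routes do so is at most $e^{-M/8}$. There are at most $2^{M/100}$ divisions, and $M\ge100$.

We may therefore choose the routes so that each such division is crossed by an unspoiled route. Discard the spoiled routes. The rest link together components containing more than half of the vertices, since otherwise the linked clusters could be grouped into an uncrossed division.

*Step 2: the new system.* Put $W_i=\{i+1,i+2,i+3\}$ for $0\le i\le3$, and write $W_iR$ for $W_i\cup R$. The distance between $W_iR$ and $W_jR'$ is $|i-j|$ plus that between $R$ and $R'$. To each route $R_0,\dots,R_d$ associate the *chain*
$$W_0R_0,\ W_1R_0,\ W_2R_0,\ W_3R_0,\ W_3R_1,\ \dots,\ W_3R_d,\ W_2R_d,\ W_1R_d,\ W_0R_d .$$
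Its members other than the first and last are *inner*. Since $d\ge3$, two members at distance 1 or 2 are that same number of steps apart in the chain.

Let $\gamma$ consist of the sets $W_0P$ with $P\in\pi$, together with all inner members of chains. Let $\pi'$ consist of the $(r+4)$-sets containing an odd number of members of $\gamma$. In the language of [10], this is a symmetric difference of simplicial primoids.

For an $(r+5)$-set $V$, form a graph on $V$ with an edge $V\setminus U$ for each $U\in\gamma$ contained in $V$. Then $V-x\in\pi'$ exactly when $x$ has odd degree. We show that there are 0 or 2 such $x$.

Suppose $V$ contains members of $\gamma$ but no inner member. If $|V\cap S|=r$, the graph has one edge. If $|V\cap S|=r+1$, its edges form a path of length two. If $|V\cap S|=r+2$, every degree is 0 or 2.

Suppose instead that $V$ contains an inner member $W_iR$. Any two members of $\gamma$ in $V$ are within distance 2, so only one chain is involved. Its members in $V$ are consecutive, because a member is contained in the union of its two neighbours. There are at most three of them, and their edges form a path.

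If $V$ contains a further member $W_0P$, outside this chain, the distances force $i=1$, with $R$ an end of the route and $P$ adjacent to $R$. Then $V=\{1,2,3,4\}\cup P\cup R$. The members of $\gamma$ in $V$ are exactly $W_0P$, $W_0R$ and $W_1R$, and their edges again form a path. Thus $\pi'$ is a proper semi-primoid.

*Step 3: connectedness.* For $P\in\pi$, the set $W_0P+6$ contains just one member of $\gamma$. So these sets form a copy of $\pi$ inside $\pi'$.

Let $U,U'$ be consecutive in a chain. There is a facet $y$ such that $U+y$ and $U'+y$ are adjacent vertices of $\pi'$. At the ends of the chain, take $y=6$. Elsewhere, take $y$ outside $U$, $U'$ and their neighbours in the chain. This excludes at most $r+6$ of the $v+6$ facets. It suffices because the only members of $\gamma$ at distance 1 from an inner member are its neighbours.

Any two vertices containing the same $U$ are equal or adjacent. Hence $W_0R_0+6$ and $W_0R_d+6$ are connected in $\pi'$. By Step 1, one component of $\pi'$ has the required property. ∎

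**Proof of Theorem 2.2(b).** Let $n_0$ be a large constant. For $n<n_0$, blow up the primoid consisting of one $n$-set on $n$ facets. A random map gives expected density $n!/n^n$, and a map giving positive density is onto. This is enough if $c$ is small.

Let $n\ge n_0$ and $2n\le k\le n^2$. Put $b=\lceil k/n\rceil\le3k/(2n)$, $r=n-4$ and $v=k-6b$. Then $v\ge3r/2$. Theorem 6.4 gives a proper semi-primoid of order $r$ on $v$ facets, with density at least $c_1/n$ and at most $2^{-r/20}\binom vr$ components. Since $v\le n^2$ and $n$ is large, Lemma 7.1 applies.

Blow up each of the six new facets into $b$ facets. We obtain a proper primoid of order $n$ on $k$ facets with at least $\frac{c_1}{2n}b^4\binom vr$ vertices. Moreover
$$b^4\binom vr\ \ge\ \Big(\frac kn\Big)^4\Big(1-\frac{12b}k\Big)^n\binom k{n-4}\ \ge\ \Big(1-\frac3n\Big)^4\Big(1-\frac{18}n\Big)^n\binom kn .$$
The factor before $\binom kn$ is bounded below by a positive constant, as required.

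For $k>n^2$, apply Example 3.2 to the primoid on $n^2$ facets. ∎

## 8. The expected number of pivots

By Theorem 2.2, existence and uniqueness of pivots save only a factor of order $n$ over the trivial count of vertices. Todd [10] remarks that the expected number of iterations is of more interest than worst-case counts. Under one natural randomization, that number is small for all systems, including those constructed here. The argument is elementary and is of the same kind as Kac's recurrence lemma [6].

We recall the algorithm from [10, Section 6]. Take a semi-primoid $\pi$ and a semi-duoid $\delta$, both of order $n$ on $S$, and a facet $e$. There is a graph whose nodes are the pairs $(P,D)\in\pi\times\delta$ with $P\subseteq D\cup\{e\}$. A node has degree one if $P=D$, and degree two otherwise. Given a common vertex $G$, the algorithm follows the path from $(G,G)$, making one pivot for each edge.

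**Proposition 8.1.** *Let $\pi$ and $\delta$ be non-empty. Choose $G\in\pi$, $D\in\delta$ and $e\in S$ independently and uniformly. Relabel $\delta$ by a uniform permutation $\lambda$ of $S$ subject to $\lambda D=G$. The expected number of pivots from $G$ is at most $1+2n(k-n)/k$.*

**Proof.** The pair $(\lambda,G)$ is uniform among the $N=|\pi||\delta|\,n!\,(k-n)!$ pairs with $G\in\pi\cap\lambda\delta$.

Summed over all $\lambda$ and $e$, the nodes of degree two correspond to the triples $(P,D,\lambda)$ with $|P\cap\lambda D|=n-1$. There are $n(k-n)N$ of these. Each is visited from at most two starting nodes. There are $kN$ equally likely starts, and a path has one more edge than it has interior nodes. ∎

The proposition says nothing about a prescribed artificial starting vertex.

Two questions about size remain. We have not proved Theorem 2.2(b) for $n<k<2n$. Nor have we determined the best constant in Theorem 2.2(a): as $k\to\infty$, the largest density is at most $1/n$ by [5], and we have shown only that it is at least a fixed fraction of this.
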